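\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\vec#1{\boldsymbol{#1}}
\newcommand{\dto}{\stackrel{D}{\longrightarrow}}
\newcommand{\pto}{\stackrel{P}{\longrightarrow}}

\begin{document}

\title{The exact cost of smoothing in pooled Hill estimation\\ from extremal regression quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common extreme value index $\gamma$ can be estimated by fitting $k$ high quantile curves with penalized splines and averaging the resulting Hill-type estimators over the design. The known error bound has a nonparametric order. We ask what the smoothing actually costs. We first show that the observations above a regression quantile are, given the fit, exactly independent with truncated laws, for every convex penalty and every dimension. On the log scale, the pooled estimator is a function of a single fit, and under Pareto tails it has an exact shifted gamma law. For unpenalized splines with $K$ knots, its bias is asymptotically $-\gamma K/(2k)$. It therefore has a centered normal limit at rate $\sqrt k$ if and only if $K=o(\sqrt k)$. The mean log-excess over one fit is free of this restriction: it has the limit law of the classical Hill estimator for any effective dimension $o(k/\log k)$, with no smoothness assumption. Finally, the pooled estimator on the original scale, with the usual smoothing parameters, also attains this limit.
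\end{abstract}

\section{Introduction}

When floods, pollution levels or insurance claims depend on a covariate, so does the meaning of an extreme observation. It is therefore common to fit a high conditional quantile by quantile regression and then to estimate the extreme value index (EVI) $\gamma$ from the same sample (Northrop and Jonathan 2011; Youngman 2019). Only a small number $k$ of observations lie in the tail, and the fitted curve may have many parameters. The accuracy of the second step matters, because extrapolation magnifies any error in $\gamma$.

For linear models of fixed dimension, estimators of $\gamma$ based on regression quantiles converge at rate $\sqrt k$; see Chernozhukov (2005), Wang et al.\ (2012) and Chernozhukov et al.\ (2017). Wang and Li (2013) allowed a power or log transformation of the response. Slower rates have been obtained when the dimension grows. With $d$ covariates, of which $s$ are relevant, Tang et al.\ (2024) proved the bound $O_P(s\sqrt{n\log(d\vee n)}/k)$. Other approaches avoid fitting a curve in the tail. Einmahl et al.\ (2016) and Bobbia et al.\ (2020) obtained the limit $N(0,\gamma^2)$ at rate $\sqrt k$ with a constant threshold, when the conditional tails are proportional. Ahmad et al.\ (2019) and Girard et al.\ (2021) used residuals from a location-scale model, which must be estimated accurately enough.

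Our starting point is Yoshida (2019). He fitted penalized $B$-splines at $k$ intermediate quantile levels, formed a Hill-type estimator $\hat\gamma(x)$ at each $x$, and averaged it over the design to obtain a pooled estimator $\hat\gamma^C$. For curves with $m$ derivatives, his Theorem 3 gives the same error order $k^{-m/(2m+1)}$ for $\hat\gamma^C$ as for $\hat\gamma(x)$. Since $\hat\gamma^C$ uses the whole tail sample to estimate one number, we ask how much of the error in the curves really reaches it.

We find that the question has a finite-sample answer. Theorem 1 extends the representation of R\'enyi (1953), on which the estimator of Hill (1975) rests, to penalized regression quantiles. It needs no sample splitting, no correct specification and no bound on the dimension. Theorem 2 shows that, on the log scale, pooling over all levels reduces to one fit $\hat s$. If $N$ observations lie strictly above that fit and the tails are Pareto, then
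\begin{equation}\label{intro}
k\times(\text{pooled estimator})=\gamma\,\Gamma_N+\lambda J(\hat s),
\end{equation}
where $\Gamma_N$ is conditionally gamma distributed with shape $N$ and $\lambda J(\hat s)$ is the realized penalty. Thus smoothing has exactly two effects, the penalty and the deficit $k-N$, and both are observable.

Theorem 3 shows that removing these two effects restores the classical limit law for almost any amount of smoothing. Theorem 4 proves that the deficit is asymptotically $K/2$ for unpenalized splines with $K$ knots, which gives the sharp threshold $K=o(\sqrt k)$. Theorem 5 improves the rate of Yoshida's own estimator to $\sqrt k$. As noted above, that rate is attainable with a constant threshold. Our contribution is to determine the effect of a flexible threshold fitted to the same tail observations.

Several ingredients are classical. Koenker and Bassett (1978) observed that a regression quantile does not change when a response moves without crossing it. They also gave the finite-sample density formula that we adapt for Theorem 4, and Portnoy (2012) combined that formula with local approximations in fixed dimension. Theorem 1 is analogous to the Markov property of Poisson processes at stopping sets (see Zuyev 1999). For $\lambda=0$, the identity in Theorem 2 is a form of the duality between averaged regression quantiles and rank scores (Gutenbrunner and Jure\v ckov\'a 1992; Jure\v ckov\'a et al.\ 2020). To our knowledge, the distributional results below are new.

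The paper is arranged as follows. Section 2 gives the conditions and defines the estimators. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

\section{Conditional tails and regression quantiles}

\subsection{Tail model}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$. Write $\bar F(y|x)=P(Y>y|X=x)$, and let $q_Y(\tau|x)$ be the conditional quantile. The finite-sample results allow any covariate space. The asymptotic results use the following conditions.

\medskip
\noindent{\bf Conditions A}
\begin{enumerate}
\item[A1.] The law $\mu$ of $X$ has a density on $[0,1]$ that is bounded away from $0$ and $\infty$.
\item[A2.] There are $\gamma,\beta>0$ and a measurable function $H$, bounded away from $0$ and $\infty$, such that, uniformly in $x$,
$$\bar F(y|x)=H(x)y^{-1/\gamma}\{1+O(y^{-\beta/\gamma})\}\quad\text{as } y\to\infty.$$
\item[A3.] As $n\to\infty$, $k\to\infty$ and $\sqrt k\,(k/n)^\beta\to0$.
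\item[A4.] The function $H$ is continuous. Above a fixed level, $Y$ given $X=x$ has a density, which equals $\gamma^{-1}H(x)y^{-1/\gamma-1}\{1+o(1)\}$ uniformly in $x$ as $y\to\infty$.
\end{enumerate}

Condition A2 follows from the second-order conditions of Yoshida (2019), read uniformly in $x$, with $\beta=\min\{\gamma,\delta,-\rho\}$ in his notation. A bounded location function is absorbed in the remainder. Condition A3 is the usual requirement that the Pareto approximation be accurate to order $o(k^{-1/2})$. Condition A4 is used only in Theorem 4.

\subsection{Estimators}

We fit either $Z_i=Y_i$ (the \emph{original scale}) or $Z_i=\log Y_i$ (the \emph{log scale}). In the second case we assume $Y>0$; replacing $Y$ by $\max(Y,1)$ does not affect Conditions A. Let $\vec B(x)\in\mathbb R^d$ be a vector of regressors, let $s_{\vec b}(x)=\vec B(x)^T\vec b$, and let $J\geq0$ be a convex function of $\vec b$, also written $J(s_{\vec b})$.

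We index the quantile level by $t=n(1-\tau)\in(0,n)$. Up to a constant, the penalized check loss is
\begin{equation}\label{crit}
L_t(s)=\frac tn\sum_{i=1}^n s(X_i)+\sum_{i=1}^n\{Z_i-s(X_i)\}_++\lambda J(s).
\end{equation}
We assume that a minimizer exists, as it always does for the splines below. Let $\hat s_t$ be the minimizer whose coefficient vector has the smallest Euclidean norm. The fitted quantile is $\hat q_t=\hat s_t$ on the original scale and $\hat q_t=\exp\hat s_t$ on the log scale.

With $t_j=n([n^\eta]+j)/(n+1)$ and $\eta\in(0,1)$, the pooled estimator of Yoshida (2019) is
$$
\hat\gamma^C=\frac1{k-1}\sum_{j=1}^{k-1}\frac1n\sum_{i=1}^n\log\frac{\hat q_{t_j}(X_i)}{\hat q_{t_k}(X_i)}.
$$
On the log scale, with the same $\lambda$ at all levels, we also consider its integral form
$$
\hat\gamma^L=\frac1k\int_0^k\frac1n\sum_{i=1}^n\log\frac{\hat q_t(X_i)}{\hat q_k(X_i)}\,dt .
$$
Finally, put $u_i=\hat q_k(X_i)$, $\mathcal E=\{i:Y_i>u_i\}$ and $N=|\mathcal E|$. The regression Hill estimator (see Chernozhukov et al.\ 2017) is
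$$
\hat\gamma^R=\frac1N\sum_{i\in\mathcal E}\log\frac{Y_i}{u_i}.
$$
Observations lying on the fitted curve are not counted in $N$. In $\hat\gamma^L$ and $\hat\gamma^R$, $k$ need not be an integer. An estimator is set to $0$ when it is undefined.

In the \emph{spline model}, $\vec B$ consists of the $d=K+p$ $B$-splines of fixed degree $p$ with knots $j/K$, $j\in\mathbb Z$, restricted to $[0,1]$, and $J(s)=\int_0^1\{s^{(m)}\}^2$. The values $K$ and $\lambda$ are nonrandom and may depend on $n$. Put $q_t=(n/t)^\gamma$. The normalized smoothing parameter is $\epsilon=\lambda q_k/k$ on the original scale and $\epsilon=\lambda/k$ on the log scale. The effective dimension is
$$K_*=\min\{K,\,1+\epsilon^{-1/(2m)}\},$$
with $K_*=K$ if $\lambda=0$.

\medskip
\noindent{\bf Conditions B}
\begin{enumerate}
\item[B1.] Either $\lambda=0$ and $p\geq1$, or $2\leq m\leq p$.
\item[B2.] $K_*\log k/k\to0$.
\end{enumerate}

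Conditions B place no lower bound on $K$ and no upper bound on $\lambda$. They allow a nearly polynomial, inconsistent fit, as well as a fit with almost $k/\log k$ parameters.

\section{Hill estimation from penalized regression quantiles}

\subsection{Finite-sample results}

In this subsection $\vec B$, $d$, $J$ and $\lambda\geq0$ are arbitrary. Let $\mathcal F$ be the $\sigma$-field generated by $X_1,\ldots,X_n$, the set $\mathcal E$ and the responses $Y_i$, $i\notin\mathcal E$.

\begin{theorem}\label{markov}
The following statements hold on either scale.
\begin{enumerate}
\item[(i)] The fit $\hat s_k$ is $\mathcal F$-measurable. Given $\mathcal F$, the responses $Y_i$, $i\in\mathcal E$, are independent, and
$$P(Y_i>y\mid\mathcal F)=\bar F(y|X_i)/\bar F(u_i|X_i),\qquad y\geq u_i.$$
\item[(ii)] Suppose that, for some $\omega\geq0$ and some function $y_0>0$,
$$\left|z^{1/\gamma}\bar F(yz|x)/\bar F(y|x)-1\right|\leq\omega\quad\text{for all }x,\ z\geq1,\ y\geq y_0(x).$$
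Let $\mathcal G\in\mathcal F$ be the event that $N\geq1$ and $u_i\geq y_0(X_i)$ for all $i\in\mathcal E$. On $\mathcal G$,
$$
\sup_z\left|P\{\sqrt N(\hat\gamma^R/\gamma-1)\leq z\mid\mathcal F\}-\Phi(z)\right|\leq C(N^{-1/2}+\omega N^{1/2}),
$$
where $C$ is an absolute constant. If $\omega=0$, then on $\mathcal G$ the conditional law of $N\hat\gamma^R/\gamma$ is exactly ${\rm Gamma}(N,1)$.
\end{enumerate}
\end{theorem}

The estimation error of the fit does not enter the bound. The fit only has to lie in the tail. This applies, for example, to the $\ell_1$-penalized fit of Tang et al.\ (2024), whatever the dimension and sparsity.

\begin{theorem}\label{collapse}
Work on the log scale, and suppose that the model contains the constant functions with zero penalty. Then, for every sample,
\begin{equation}\label{identity}
k\hat\gamma^L=N\hat\gamma^R+\lambda J(\hat s_k).
\end{equation}
In particular, \eqref{intro} holds on $\mathcal G$ when $\omega=0$. If $\hat\gamma^C$ is computed on the log scale with the same $\lambda$, it differs from $\hat\gamma^L$, taken at level $t_k$, by at most
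\begin{equation}\label{riemann}
\frac{n^\eta+1}{k}\Big\{\max_iZ_i-\frac1n\sum_{i=1}^n\hat s_{t_k}(X_i)\Big\}.
\end{equation}
\end{theorem}

The identity holds even if the fitted curves cross. It shows that $\hat\gamma^R$ is the pooled estimator with both effects of smoothing removed.

\medskip
\noindent{\bf Remark 1.} The proof of Theorem \ref{markov} is unchanged if $u_i$ is the maximum of finitely many fits and a fixed function of $X_i$. One may therefore combine several values of $\lambda$ or impose a floor on the threshold. Part (i) also covers a varying EVI. If the tails above the thresholds are Pareto with index $\gamma(x)$, the log-excesses are conditionally independent exponential variables with means $\gamma(X_i)$. Permuting them gives an exact test of a common index.

\subsection{The effect of the number of knots}

From now on we use the spline model.

\begin{theorem}\label{anytuning}
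Suppose that A1--A3 and Conditions B hold. Use the log scale, or use the original scale and assume $\gamma\leq1$. Then $N/k\pto1$ and
$$\sqrt k(\hat\gamma^R-\gamma)\dto N(0,\gamma^2).$$
\end{theorem}

This is the limit law of the Hill estimator without covariates. The function $H$ need not be continuous. The restriction $\gamma\leq1$ is weaker than the second-moment condition of Yoshida (2019).

The pooled estimator behaves differently.

\begin{theorem}\label{sharp}
Use the log scale with $\lambda=0$ and $p\geq1$. Suppose that A1--A4 hold, $K\log k/k\to0$ and $k/\log^2n\to\infty$.
\begin{enumerate}
\item[(i)] If $K/\log n\to\infty$, then $(k-N)/K\pto1/2$.
\item[(ii)] There are random variables $\xi_n\dto N(0,1)$ such that
$$
\hat\gamma^L=\gamma+\frac{\gamma\,\xi_n}{\sqrt k}-\frac{\gamma K}{2k}\{1+o_P(1)\}.
$$
\end{enumerate}
Hence $\sqrt k(\hat\gamma^L-\gamma)\dto N(0,\gamma^2)$ if and only if $K/\sqrt k\to0$. If $K/\sqrt k\to c<\infty$, the limit is $N(-\gamma c/2,\gamma^2)$.
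\end{theorem}

The constant $1/2$ does not depend on the degree, the design or $H$. For $k=400$ and $K=40$, the leading bias term already equals one asymptotic standard deviation. By A2 and Lemma \ref{local} in the Appendix, the term in braces in \eqref{riemann} is $O_P(\log k)$. Part (ii) therefore also holds for $\hat\gamma^C$ on the log scale when $n^\eta\log k=o(\sqrt k)$.

\medskip
\noindent{\bf Remark 2.} This is an incidental parameter bias in the sense of Neyman and Scott (1948). It is related to the undercoverage of high-dimensional linear regression quantiles (Bai et al.\ 2021; Gibbs et al.\ 2025). The bounds $0\leq k-N\leq K+p$ are elementary, but the constant $1/2$ depends on the continuity of the splines. Indeed, for $p=0$, a knot interval with $n_j$ observations contributes the fractional part of $kn_j/n$ to $k-N$, unless that number is an integer. If $X$ is uniform, $k^2=o(nK)$ and the fractional part of $k/K$ tends to $a\in(0,1)$, then $(k-N)/K\pto a$.

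\medskip
\noindent{\bf Remark 3.} On the log scale with $\lambda=0$, multiplying $Y$ by $\exp s(X)$ for a spline $s$ only translates the set of minimizers. The proofs of Theorems \ref{anytuning} and \ref{sharp} therefore apply after any such multiplication, however large $s=s_n$ is. This covers unbounded differences of scale, which the results for a constant threshold cited in Section 1 exclude.

\subsection{The original scale and extreme order quantiles}

We return to the estimator as defined by Yoshida (2019), with smoothing parameter $\lambda_t$ at level $t$. Let $W^m$ be the $L_2$ Sobolev space of order $m$ on $[0,1]$.

\begin{theorem}\label{original}
Use the original scale with $2\leq m\leq p$. Suppose that A1--A3 hold, $h=H^\gamma\in W^m$ and $n^\eta\log k=o(\sqrt k)$. Suppose also that, for some $c>0$, $K\geq ck^{1/(2m+1)}$ and
$$
c\,t^{-2m/(2m+1)}\leq\lambda_tq_t/t\leq t^{-2/3},\qquad t\in\{t_1,\ldots,t_k\}.
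$$
Then $\sqrt k(\hat\gamma^C-\gamma)\dto N(0,\gamma^2)$.
\end{theorem}

The lower end of the range of $\lambda_t$ is the choice derived for estimating the curve in the proof of Theorem 2 of Yoshida (2019). Thus no undersmoothing is needed. There is no upper bound on $K$ and no moment condition.

Consider now the extrapolated estimator
$$\hat q^C_Y(\tau_E|x)=\Big(\frac{1-\tau_I}{1-\tau_E}\Big)^{\hat\gamma^C}\hat q_{n(1-\tau_I)}(x),$$
where $\tau_E\geq\tau_I$ and $n(1-\tau_I)=O(k)$. Condition A2 gives $q_Y(\tau|x)=h(x)(1-\tau)^{-\gamma}\{1+O((1-\tau)^\beta)\}$. Hence, uniformly in $x$,
$$
\frac{\hat q^C_Y(\tau_E|x)}{q_Y(\tau_E|x)}=\frac{\hat q_{n(1-\tau_I)}(x)}{q_Y(\tau_I|x)}\exp\Big\{(\hat\gamma^C-\gamma)\log\frac{1-\tau_I}{1-\tau_E}+o(k^{-1/2})\Big\}.
$$
In probability, the logarithm is therefore multiplied by $k^{-1/2}$, in place of the factor $k^{-m/(2m+1)}$ in Theorem 4 of Yoshida (2019). For instance, let $n(1-\tau_I)=t_k$ and let $1-\tau_E$ decay polynomially in $n$. Then extrapolation adds a relative error $o_P(k^{-m/(2m+1)})$, which is below the nonparametric rate of the curve.

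\section{Conclusion}

Fitting a threshold by convex penalized quantile regression does not distort the law of the observations above it. On the log scale, the whole cost of smoothing in the pooled Hill estimator consists of the realized penalty and the missing exceedances. Each free spline coefficient removes half an exceedance asymptotically. The estimator $\hat\gamma^R$ corrects both effects and needs only one fit.

Three questions remain. We have proved the sharp threshold for unpenalized fits on the log scale; for pooling on the original scale, Theorem \ref{original} gives only sufficient conditions. We have not evaluated the deficit $k-N$ under a penalty, although it is observable. Finally, apart from Remark 1, we have not treated a data-driven choice of $\lambda$.

\section*{Appendix}

\subsection*{Appendix A: Technical lemmas}

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We call $\mathcal C_j=[(j-1)/K,j/K]$ a \emph{cell}, and we put $G=\int\vec B\vec B^Td\mu$. We use four standard facts.

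\begin{enumerate}
\item[S1.] The $B_l$ are nonnegative and sum to one. On $\mathcal C_j$ only $B_j,\ldots,B_{j+p}$ are \emph{active}. They form a basis of the polynomials of degree at most $p$, the same for every cell after rescaling. If $b_l=f(l/K)$ and $m\leq p$, then $|s_{\vec b}^{(m)}|\leq\sup|f^{(m)}|$. The matrix $G$ is banded with eigenvalues of order $1/K$, so the absolute row sums of $G^{-1}$ are $O(K)$ (Demko 1977).
\item[S2.] There is a linear projection $\mathcal Q$ onto the splines such that $\mathcal Qf$ on a cell depends only on $f$ on that cell and the $p$ cells on either side. The supremum of $|\mathcal Qf|$ and the $L_2$ norm of $(\mathcal Qf)^{(m)}$ on the cell are at most $C$ times the same quantities for $f$ on those cells. For fixed $f\in W^m$, $\|\mathcal Qf-f\|_2=O(K^{-m})$ and $\|\mathcal Qf-f\|_\infty\to0$ (Schumaker 2007, Section 6.4).
\item[S3.] A subset of a ball of radius $R$ in $W^m$ has a $w$-net in the supremum norm with log-cardinality at most $C(R/w)^{1/m}$ (Birman and Solomjak 1967).
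\item[S4.] A real polynomial $f$ of degree at most $p$ satisfies $|\int_0^1e^{{\rm i}f}|\leq C(1+{\rm osc}\,f)^{-1/p}$, where ${\rm osc}\,f=\max_{[0,1]}f-\min_{[0,1]}f$ (van der Corput's estimate; see Stein and Wainger 2001).
\end{enumerate}

For any minimizer $\hat s$ of \eqref{crit}, the subgradient condition gives numbers $a_i\in[0,1]$, equal to $1$ above the fit and $0$ below it, such that
\begin{equation}\label{kkt}
\sum_{i=1}^n(a_i-t/n)\phi(X_i)=2\lambda\int\hat s^{(m)}\phi^{(m)}\quad\text{for every spline }\phi.
\end{equation}
Taking $\phi=1$ gives
\begin{equation}\label{count}
\#\{i:Z_i>\hat s(X_i)\}\leq t=\sum_{i=1}^na_i\leq\#\{i:Z_i\geq\hat s(X_i)\}.
\end{equation}
Until the proof of Theorem \ref{original}, we write $\alpha=k/n$ and $q=q_k$.

\begin{lemma}\label{lln}
Assume A1--A3. Let $\Delta=\Delta_n\leq1$ satisfy $k\Delta/\log k\to\infty$, and fix $M>1$. Consider intervals $I\subset[0,1]$ of length at most $M\Delta$, and functions $\phi,v$ on $I$ with $|\phi|\leq M$, $1/M\leq v\leq M$ and Lipschitz constants at most $M/\Delta$. Uniformly in $I,\phi,v$,
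\begin{align*}
\alpha\sum_{X_i\in I}\phi(X_i)&=k\int_I\phi\,d\mu+o_P(k\Delta),\\
\sum_{X_i\in I}\phi(X_i)1\{Y_i>qv(X_i)\}&=k\int_I\phi Hv^{-1/\gamma}d\mu+o_P(k\Delta).
\end{align*}
The second statement also holds with $\geq$ in the indicator.
\end{lemma}

\begin{proof}
Fix a small $\zeta>0$. Cut $[0,1]$ into $\lceil1/(\zeta\Delta)\rceil=O(k)$ equal intervals, and take a grid of mesh $\zeta$ in $[1/(2M),2M]$. Let $I$ be one of these intervals, let $\phi=1$, and let $v$ be a grid constant. By A2 and Bernstein's inequality, the probability that either error exceeds a fixed positive multiple of $k\Delta$ is $O(e^{-ck\Delta})$. A union bound covers all these choices.

In general, we may take $\phi\geq0$ and enclose $\phi1_I$ and $v$ between step functions, strictly in the case of $v$. The additional error is $O(\zeta k\Delta)$. Now let $\zeta\to0$.
\end{proof}

The next lemma shows that the fit stays in the tail even when it is inconsistent. Its proof uses a cut-and-paste comparison of a kind familiar from one-dimensional variational problems (e.g.\ Leizarowitz and Mizel 1989).

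\begin{lemma}\label{local}
Under the conditions of Theorem \ref{anytuning}, there is a constant $C$ such that, with probability tending to one, the function $v=\hat q_k/q$ satisfies $1/C\leq v\leq C$ and $|v'|\leq CK_*$ on $[0,1]$. This holds for every minimizer of $L_k$.
\end{lemma}

\begin{proof}
\emph{Blocks.} Put $\Delta=1/K_*$ and $n_0=\max\{\lceil K\Delta\rceil,20(p+1)\}$. Divide $[0,1]$ into blocks $I_j$ of between $n_0$ and $2n_0$ cells; if $K<2n_0$, use a single block. Each block has length between $\Delta$ and $C\Delta$. If there are several blocks, then $K_*\geq2$ and hence $\epsilon\leq(2\Delta)^{2m}$.

For a spline $g$, define
$$
J_j(g)=\frac\epsilon\Delta\int_{I_j}\{g^{(m)}\}^2,\qquad\|g\|_j=\frac1\Delta\int_{I_j}|g|+J_j(g)^{1/2}.
$$
Either $\epsilon\geq\Delta^{2m}$ or each block has a bounded number of cells. Sobolev's inequality in the first case, and equivalence of norms for polynomials in the second, give
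\begin{equation}\label{sob}
\sup_{I_j}(|g|+\Delta|g'|)\leq C\|g\|_j,\qquad\Delta^{2l-1}\int_{I_j}\{g^{(l)}\}^2\leq C\|g\|_j^2\quad(0\leq l\leq m).
\end{equation}
When $\lambda=0$, all terms involving $m$ are omitted.

\emph{Local energy.} Choose $c_0>0$ with $Hc_0^{-1/\gamma}\geq2$. On the original scale put $W_i=Y_i/q-c_0$ and $\hat g=v-c_0$. On the log scale put $W_i=\log\{Y_i/(c_0q)\}$ and $\hat g=\log(v/c_0)$. In both cases $\hat g$ minimizes $\sum_je_j(g)$, where
$$
e_j(g)=\frac1{k\Delta}\sum_{X_i\in I_j}\ell_i(g(X_i))+J_j(g),\qquad\ell_i(z)=\alpha z+(W_i-z)_+-(W_i)_+ .
$$
Choose $M_0>0$ such that $P(W_i>M_0|X_i)\leq\alpha/2$ for large $n$. Checking the signs gives
\begin{gather}
\ell_i(z)\geq(\alpha-1\{W_i>M_0\})z_++(1\{W_i>0\}-\alpha)z_--M_01\{W_i>0\},\label{low}\\
\ell_i(z')-\ell_i(z)\leq(\alpha+1\{W_i>0\})|z'-z|\quad\text{if }z'\geq\min(z,0).\label{up}
\end{gather}
By \eqref{sob}, Lemma \ref{lln} applies to $\phi=g_\pm/\|g\|_j$ and constant thresholds. Together with \eqref{low}, it shows that, with probability tending to one,
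\begin{equation}\label{coercive}
e_j(g)\geq\frac c\Delta\int_{I_j}|g|+J_j(g)-o(1)\|g\|_j-C\geq c\|g\|_j-C
\end{equation}
for all $j$ and $g$. We may also assume that $\sum_{X_i\in I_j}(\alpha+1\{W_i>0\})\leq Ck\Delta$ for all $j$.

\emph{Comparison.} Let $R$ be a maximal run of consecutive blocks with $e_j(\hat g)>1$. It has at most two neighboring blocks, and $\|\hat g\|_j\leq C$ on them by \eqref{coercive}. Take a smooth function $\chi$ that is $0$ on $R$, is $1$ beyond the neighbors, varies only in their middle fifths, and satisfies $|\chi^{(l)}|\leq C\Delta^{-l}$.

By S2, $\mathcal Q(\chi\hat g)$ equals $\hat g$ or $0$ outside these fifths enlarged by $p$ cells, and it is bounded by $C$ on the enlarged fifths. By S1, there is a spline $0\leq\psi\leq1$, supported in the neighbors and equal to $1$ on the enlarged fifths, with $|\psi^{(m)}|\leq C\Delta^{-m}$. For a large constant $C_1$, the spline
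$$\tilde g=\mathcal Q(\chi\hat g)+C_1\psi$$
satisfies $\tilde g\geq\min(\hat g,0)$. It vanishes on $R$ and equals $\hat g$ beyond the neighbors. On the neighbors, $|\tilde g|\leq C$ and $J_j(\tilde g)\leq C$, by S2, \eqref{sob} and $\epsilon\leq(2\Delta)^{2m}$. Thus \eqref{up} gives $e_j(\tilde g)-e_j(\hat g)\leq C$ there.

Since $e_j(0)=0$, minimality implies $\sum_{j\in R}e_j(\hat g)\leq C$. All terms in this sum are positive. Hence $e_j(\hat g)\leq C$, and so $\|\hat g\|_j\leq C$, for every block. By \eqref{sob}, this proves the lemma except for the lower bound on the original scale.

\emph{Lower bound on the original scale.} In \eqref{kkt}, take a spline $0\leq\phi\leq1$ that equals $1$ on $I_j$, is supported in $I_j$ and its neighbors, and has $|\phi^{(m)}|\leq C\Delta^{-m}$. If there is one block, take $\phi=1$. The right side of \eqref{kkt} is at most $2k\Delta\sum_l\{J_l(\hat g)J_l(\phi)\}^{1/2}\leq Ck\Delta$. Therefore $I_j$ contains at most $C_2k\Delta$ exceedances.

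Suppose that $v(x_0)\leq\zeta$ at some $x_0\in I_j$. Then $v(x)\leq\zeta+C|x-x_0|/\Delta$. By Lemma \ref{lln}, the number of exceedances in $I_j$ is at least
$$ck\Delta\int_0^{1/2}(\zeta+Cz)^{-1/\gamma}dz-o_P(k\Delta).$$
Since $\gamma\leq1$, the integral diverges as $\zeta\downarrow0$. A sufficiently small fixed $\zeta$ gives a contradiction.
\end{proof}

The last lemma is where Theorem \ref{sharp} needs continuous splines.

\begin{lemma}\label{fourier}
Assume A1 and $p\geq1$. Put $r=2p^2$ and $\varphi_j(\vec\theta)=K\int_{\mathcal C_j}\exp\{{\rm i}s_{\vec\theta}(x)\}dx$. If $k/K\to\infty$ and $\log k=o(K)$, then
$$
\int_{\{\theta_1=0\}}\exp\Big\{-k\int(1-\cos s_{\vec\theta})\,d\mu\Big\}\prod_{j=1}^K|\varphi_j(\vec\theta)|^r\,d\theta_2\cdots d\theta_d\leq e^{o(K)}\det\Big(\frac{kG}{2\pi}\Big)^{-1/2}.
$$
\end{lemma}

\begin{proof}
Put $\kappa=k/K$ and fix $\zeta\in(0,1)$. Write $\vec\theta=2\pi\vec l+\vec z$ with $\vec l\in\mathbb Z^d$, $\vec z\in[-\pi,\pi)^d$ and $l_1=z_1=0$. Call a cell \emph{good} if its active $l_i$ are all equal and its active $z_i$ satisfy $|z_i|\leq\zeta$. Call it \emph{bad} otherwise. On a good cell, $1-\cos s_{\vec\theta}\geq(1-\zeta)s_{\vec z}^2/2$.

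As a function of the active coefficients, $K\int_{\mathcal C_j}(1-\cos s_{\vec\theta})dx$ is continuous, has period $2\pi(1,\ldots,1)$, and vanishes only at integer multiples of this vector. By S4 it tends to $1$ as the oscillation tends to infinity. By compactness, every bad cell satisfies $k\int_{\mathcal C_j}(1-\cos s_{\vec\theta})d\mu\geq c_\zeta\kappa$ for some $c_\zeta>0$.

Fix the set of bad cells, and let $b$ be its size. The oscillation of $s_{\vec\theta}$ on $\mathcal C_j$ is at least $c\max_{j\leq i<j+p}|\theta_{i+1}-\theta_i|$. Hence S4 gives
$$|\varphi_j(\vec\theta)|^r\leq C\prod_{i=j}^{j+p-1}(1+|l_{i+1}-l_i|)^{-2}.$$
We use this bound on bad cells and $|\varphi_j|\leq1$ on good cells. Because $p\geq1$, each pair $(i,i+1)$ is active on some cell, and $l_{i+1}\neq l_i$ forces that cell to be bad. The differences determine $\vec l$. Thus the sum of the product bound over all compatible $\vec l$ is at most $C^b$.

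Next, let $\mathcal I$ consist of the index $1$ and all indices active on a bad cell, so that $|\mathcal I|\leq(p+1)b+1$. Fix $z_i$ for $i\in\mathcal I$. The integral of $s_{\vec z}^2\,d\mu$ over the good cells is a nonnegative quadratic polynomial in the other coordinates. Its quadratic part is the principal submatrix $G_{\mathcal I^c}$, because the corresponding $B$-splines are supported on good cells. With $k'=(1-\zeta)k$, integration over these coordinates gives at most
$$\det\Big(\frac{k'G_{\mathcal I^c}}{2\pi}\Big)^{-1/2}\leq(C\kappa)^{|\mathcal I|/2}\det\Big(\frac{k'G}{2\pi}\Big)^{-1/2}.$$
Here we used $\det G\leq\det G_{\mathcal I^c}\prod_{i\in\mathcal I}G_{ii}$. The coordinates in $\mathcal I$ contribute a volume of at most $(2\pi)^{|\mathcal I|}$.

Summing over all sets of bad cells bounds the integral by
$$
C\kappa^{1/2}\{1+C\kappa^{(p+1)/2}e^{-c_\zeta\kappa}\}^K(1-\zeta)^{-d/2}\det\Big(\frac{kG}{2\pi}\Big)^{-1/2}.
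$$
The result follows because $\kappa\to\infty$, $\log\kappa=o(K)$ and $\zeta$ is arbitrary.
\end{proof}

\subsection*{Appendix B: Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{markov}]
Fix the design. Move some responses that lie strictly above the fit to other positions strictly above it. In a neighborhood of the fitted coefficient vector, \eqref{crit} changes by a constant. By convexity, that vector is still a minimizer, and the old and new sets of minimizers agree near it. It minimizes the norm locally on the new convex set of minimizers, and hence globally. The fit is therefore unchanged.

Now fix $A\subset\{1,\ldots,n\}$ and $(y_i)_{i\notin A}$. Let $O$ be the set of $(y_i)_{i\in A}$ for which $\mathcal E=A$. If a point of $O$ has thresholds $u_i$, then $O$ contains the orthant $\prod_{i\in A}(u_i,\infty)$, and the fit is constant on that orthant. Any two such orthants intersect, so all points of $O$ give the same fit. Thus $O$ is either empty or a single orthant.

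Which case occurs, and the value of the fit, can be read off by letting all $y_i$, $i\in A$, tend to infinity. Both are measurable functions of the design and $(y_i)_{i\notin A}$. Given the design, the responses have a product law, and its restriction to an orthant is again a product. Fubini's theorem proves (i).

For (ii), we may assume $\omega\leq1/20$. On $\mathcal G$, the variables $\gamma^{-1}\log(Y_i/u_i)$, $i\in\mathcal E$, are conditionally independent, with survival functions between $(1-\omega)e^{-z}$ and $(1+\omega)e^{-z}$. Their means are within $\omega$ of $1$, their variances are within $5\omega$ of $1$, and their third moments are at most $7$. The Berry--Esseen theorem gives the bound. If $\omega=0$, they are standard exponential.
\end{proof}

\begin{proof}[Proof of Theorem \ref{collapse}]
Put $V(t)=\min_sL_t(s)$ and $\bar s_t=n^{-1}\sum_i\hat s_t(X_i)$. As a minimum of affine functions of $t$, $V$ is concave, and $\bar s_t$ is a supergradient at $t$. In particular, $\bar s_t$ is nonincreasing.

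Comparison with the constant $\max_iZ_i$ gives $t\bar s_t\leq V(t)\leq t\max_iZ_i$. Since $z_+\geq tz/n$, we also have $V(t)\geq(t/n)\sum_iZ_i$. Hence $V(0+)=0$ and $V(k)=\int_0^k\bar s_t\,dt$. It follows that
$$k\hat\gamma^L=V(k)-k\bar s_k=\sum_{i=1}^n\{Z_i-\hat s_k(X_i)\}_++\lambda J(\hat s_k),$$
which is \eqref{identity}.

Let $M$ be the term in braces in \eqref{riemann}. On $(0,t_k]$, the function $\bar s_t-\bar s_{t_k}$ is nonincreasing with values in $[0,M]$. Comparing its integral with the sum over $t_1,\ldots,t_{k-1}$ gives
$$0\leq([n^\eta]+k)\hat\gamma^L-(k-1)\hat\gamma^C\leq([n^\eta]+1)M.$$
Since $0\leq\hat\gamma^C\leq M$, the bound \eqref{riemann} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{anytuning}]
By Lemma \ref{local}, we can apply Lemma \ref{lln} with $v=\hat q_k/q$ and $\phi=1$ on each block. Summing over the blocks shows that the two counts in \eqref{count} differ by $o_P(k)$. Hence $N/k\pto1$.

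Now take $y_0=q/C$ in Theorem \ref{markov}(ii). Lemma \ref{local} gives $P(\mathcal G)\to1$, and A2 gives $\omega=O(\alpha^\beta)$. By A3, $\omega\sqrt k\to0$, which proves the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We first prove (i). The deficit $k-N$ is the sum of the $d$ multipliers $a_i$ at the interpolated points. We bound its law, up to a factor $e^{o(K)}$, by that of a sum of $d$ independent uniform variables.

Rescale the responses to $W_i=\gamma^{-1}\log(Y_i/q)$, and rescale the splines accordingly. By A2 and A4, the conditional survival function $S(w|x)$ and density $f(w|x)$ of $W_i$ both equal $\alpha H(x)e^{-w}\{1+o(1)\}$, uniformly in $x$ and bounded $w$.

\emph{Step 1: location of the minimizers.} Since $H$ is continuous and $K\to\infty$, there is a vector $\vec b^*$ with bounded entries such that $\|s_{\vec b^*}-\log H\|_\infty\to0$. Let $\Psi_n(\vec b)$ be minus the subdifferential of the rescaled criterion, and put
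$$\Psi(\vec b)=n\int\{S(s_{\vec b}(x)|x)-\alpha\}\vec B(x)\,d\mu(x).$$
Fix a small $\delta>0$. By Lemma \ref{lln} with $\Delta=1/K$, uniformly on the cube $\|\vec b-\vec b^*\|_\infty\leq\delta$, every element of $\Psi_n(\vec b)$ has the form
$$-kG(\vec b-\vec b^*)+\vec R,\qquad\|\vec R\|_\infty\leq\{C\delta^2+o_P(1)\}k/K.$$
By S1, with probability tending to one, $\vec b\mapsto\vec b+(kG)^{-1}\Psi_n(\vec b)$ maps this cube into the concentric cube of radius $\delta/2$. Kakutani's theorem gives a fixed point, which is a minimizer. Every minimizer in the larger cube is a fixed point, and so lies in the smaller one. By convexity, all minimizers lie there. The same argument gives a nonrandom zero $\vec b_0$ of $\Psi$ in the smaller cube.

Letting $\delta=\delta_n\to0$ slowly, we find that all minimizers lie in $\mathcal B=\{\vec b:\|\vec b-\vec b_0\|_\infty\leq\delta_n\}$ with probability tending to one. Moreover, uniformly in $\vec b\in\mathcal B$ and $x$,
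\begin{equation}\label{flat}
nS(s_{\vec b}(x)|x)=k\{1+o(1)\},\qquad nf(s_{\vec b}(x)|x)=k\{1+o(1)\}.
\end{equation}

\emph{Step 2: the deficit.} Take an extreme point $\vec b$ of the set of minimizers. The vectors $\vec B(X_i)$ at its interpolated points span $\mathbb R^d$; otherwise the criterion would be constant on a segment centered at $\vec b$. Since densities exist in this region, there are almost surely exactly $d$ such points. Let $\mathbf B$ be the matrix with these vectors as rows, and put $\mathcal A_\sigma=\{\vec a\in[0,1]^d:\sum_ia_i=\sigma\}$. By \eqref{kkt} and \eqref{count},
\begin{equation}\label{basis}
-\sum_{\text{other points}}(1\{W_i>s_{\vec b}(X_i)\}-\alpha)\vec B(X_i)\in\mathbf B^T(\mathcal A_\sigma-\alpha\vec 1)
\end{equation}
with $\sigma=k-N$. If the multiplier vector $\vec a$ lies in $(0,1)^d$, complementary slackness forces every minimizer to interpolate the same points. The minimizer is then unique.

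For $\sigma\in k-\mathbb Z$, let $\Omega_\sigma$ be the set of finite point configurations that contain $d$ points with $\det\mathbf B\neq0$ whose interpolating spline has $\vec b\in\mathcal B$ and satisfies \eqref{basis}.

\emph{Step 3: Poissonization and added points.} Let $P_0$ be the law of $(X_1,W_1)$, and let $\Pi$ be a Poisson process with intensity $nP_0$. The sample is $\Pi$ conditioned on having $n$ points, an event of probability at least $c/\sqrt n$.

Fix $M>\|\log H\|_\infty+1$. Under the law $P_j$, let $X$ be uniform on $\mathcal C_j$, and let $W$ have its conditional law given $X$ and $W>M$. Then $nP_0\geq\nu\sum_{j=1}^KP_j$ with $\nu=ck/K$. We can thus write $\Pi$ as a superposition of independent Poisson processes with intensities $\nu P_1,\ldots,\nu P_K$ and a remainder. Let $n_j$ be the size of the $j$th process.

Form $\Pi^+$ by adding $r=2p^2$ independent points from each $P_j$. Where all $n_j\geq r$, the likelihood ratio of the labeled process $\Pi$ to $\Pi^+$ is
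$$\prod_{j=1}^K\frac{\nu^r}{n_j(n_j-1)\cdots(n_j-r+1)}.$$
Put $\zeta_n=(K\log k/k)^{1/4}$. The ratio is at most $e^{o(K)}$ if $\min_jn_j\geq(1-\zeta_n)\nu$. Given that $\Pi$ has $n$ points, each $n_j$ is binomial with mean $\nu$, so this event has conditional probability tending to one by Chernoff's bound. Since $\log n=o(K)$, every measurable set $\Omega$ of configurations satisfies
\begin{equation}\label{transfer}
P(\text{sample}\in\Omega)\leq o(1)+e^{o(K)}P(\Pi^+\in\Omega).
\end{equation}

The added points lie above every $s_{\vec b}$ with $\vec b\in\mathcal B$. Let $\vec\xi$ be the sum of their vectors $\vec B(X)$, and put
$$
\vec T_{\vec b}=\sum_{(x,w)\in\Pi}(1\{w>s_{\vec b}(x)\}-\alpha)\vec B(x),\qquad\vec U=\frac{\vec T_{\vec b}}{1-\alpha}+\vec\xi.
$$
We bound $P(\Pi^+\in\Omega_\sigma)$ by the expected number of admissible sets of $d$ points. Apply the multivariate Mecke formula (Last and Penrose 2017, Theorem 4.4), and change variables from the $d$ responses to $\vec b$. This gives
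\begin{equation}\label{mecke}
P(\Pi^+\in\Omega_\sigma)\leq\frac1{d!}\int\!\!\int_{\mathcal B}|\det\mathbf B|\prod_{i=1}^d\{nf(s_{\vec b}(x_i)|x_i)\}\,P(A)\,d\vec b\,\mu(dx_1)\cdots\mu(dx_d).
\end{equation}
Here $\mathbf B$ has rows $\vec B(x_i)^T$, and $A$ is the event $-(1-\alpha)\vec U\in\mathbf B^T(\mathcal A_\sigma-\alpha\vec1)$.

\emph{Step 4: a bound on $P(A)$.} Put $\vec e=\vec b-\vec b_0$ and $\Lambda(\vec b)=\log E\exp(\vec e^T\vec T_{\vec b})$. Write $S_{\vec b}(x)=S(s_{\vec b}(x)|x)$. Since $|s_{\vec e}|\leq\delta_n$, Taylor expansion and \eqref{flat} give
\begin{align*}
\Lambda(\vec b)&=n\int\{S_{\vec b}e^{(1-\alpha)s_{\vec e}}+(1-S_{\vec b})e^{-\alpha s_{\vec e}}-1\}\,d\mu\\
&=n\int(S_{\vec b}-\alpha)s_{\vec e}\,d\mu+\{1+o(1)\}\frac k2\int s_{\vec e}^2\,d\mu.
\end{align*}
Because $\Psi(\vec b_0)=\vec0$, the first term equals $n\int(S_{\vec b}-S_{\vec b_0})s_{\vec e}\,d\mu$. By \eqref{flat}, this is $-\{1+o(1)\}k\int s_{\vec e}^2\,d\mu$. Thus $\Lambda(\vec b)=-\{1+o(1)\}k\vec e^TG\vec e/2$ uniformly on $\mathcal B$, and
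\begin{equation}\label{laplace}
\int_{\mathcal B}e^{\Lambda(\vec b)}d\vec b\leq e^{o(K)}(2\pi)^{d/2}\det(kG)^{-1/2}.
\end{equation}

Define $\tilde P$ by $d\tilde P=\exp\{\vec e^T\vec T_{\vec b}-\Lambda(\vec b)\}dP$. On $A$ we have $\|\vec T_{\vec b}\|_1\leq d+rK$, and so
$$P(A)\leq e^{\Lambda(\vec b)+o(K)}\tilde P(A).$$
Under $\tilde P$, $\Pi$ is again Poisson and is independent of $\vec\xi$. The covariates of its points above $s_{\vec b}$ have intensity $nS_{\vec b}e^{(1-\alpha)s_{\vec e}}\mu\geq k'\mu$, where $k'/k\to1$. The characteristic function of $\vec U$ is therefore bounded in modulus by the integrand of Lemma \ref{fourier}, with $k'$ in place of $k$. By Fourier inversion, $(U_2,\ldots,U_d)$ has a density bounded by $e^{o(K)}(2\pi)^{-d/2}\det(kG)^{-1/2}$.

Let $\iota_d$ be the density of a sum of $d$ independent uniform variables on $[0,1]$. The projection of $\mathcal A_\sigma$ on the last $d-1$ coordinates has volume $\iota_d(\sigma)$. The map $\mathbf B^T$ preserves the sum of the coordinates, since the rows of $\mathbf B$ sum to one. In the coordinates $(\sum_ia_i,a_2,\ldots,a_d)$ it is thus block triangular with first diagonal entry $1$, and it multiplies the projected volume by $|\det\mathbf B|$. Since $(1-\alpha)^{-d}=e^{o(K)}$, we obtain
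\begin{equation}\label{pa}
P(A)\leq e^{\Lambda(\vec b)+o(K)}(2\pi)^{-d/2}\det(kG)^{-1/2}\,|\det\mathbf B|\,\iota_d(\sigma),
\end{equation}
uniformly in $\vec b$, $x_1,\ldots,x_d$ and $\sigma$.

\emph{Step 5: conclusion.} The integral form of the Cauchy--Binet formula is
$$\frac1{d!}\int(\det\mathbf B)^2\,\mu(dx_1)\cdots\mu(dx_d)=\det G.$$
Substitute \eqref{flat}, \eqref{pa} and \eqref{laplace} into \eqref{mecke}. The determinants and the powers of $2\pi$ cancel, leaving
$$P(\Pi^+\in\Omega_\sigma)\leq e^{o(K)}\iota_d(\sigma).$$
If $\mathcal A_\sigma$ is replaced by its intersection with the boundary of the cube, the projected volume is zero, and so is the probability. By \eqref{transfer} and Step 2, the minimizer is therefore unique with probability tending to one, and the sample lies in $\Omega_{k-N}$.

Fix $\zeta>0$. The density $\iota_d$ is symmetric and unimodal, so Hoeffding's inequality gives
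$$\sum_{\sigma\in k-\mathbb Z:\ |\sigma-d/2|>\zeta d}\iota_d(\sigma)\leq2\exp\{-2(\zeta d-1)^2/d\}.$$
Applying \eqref{transfer} to the union of these sets $\Omega_\sigma$ proves (i).

For (ii), Theorem \ref{collapse} gives $\hat\gamma^L=\hat\gamma^R-\hat\gamma^R(k-N)/k$, and Theorem \ref{anytuning} applies to $\hat\gamma^R$. Along those $n$ with $K>(\sqrt k\log n)^{1/2}$, we have $K/\log n\to\infty$, and (i) gives the result. Along the others, $K=o(\sqrt k)$. By Lemma \ref{local} and A4, at most $d$ points are interpolated with probability tending to one. Then \eqref{count} gives $0\leq k-N\leq d$, so both $(k-N)/k$ and $K/k$ can be absorbed into $\xi_n/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{original}]
As in other semiparametric problems (e.g.\ Mammen and van de Geer 1997), we combine a rough bound on the curve with the estimating equation in an unpenalized direction.

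Fix $t\in\{t_1,\ldots,t_k\}$, so that $n^\eta/2\leq t\leq2k$ for large $n$. All bounds below are uniform in $t$. Put $\alpha=t/n$, $\epsilon=\lambda_tq_t/t$ and $R_i=Y_i/q_t$. Then $\hat v=\hat q_t/q_t$ minimizes $\mathbb L(v)+\epsilon J(v)$, where
$$\mathbb L(v)=t^{-1}\sum_{i=1}^n[\alpha v(X_i)+\{R_i-v(X_i)\}_+].$$
By A2 and A3, uniformly for $z$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{tail}
P(R_i>z|X_i=x)/\alpha=\{z/h(x)\}^{-1/\gamma}+o(k^{-1/2}).
\end{equation}
By S2, $h_K=\mathcal Qh$ satisfies $\|h_K-h\|_2\leq Ct^{-2/5}$, $\|h_K-h\|_\infty\to0$ and $J(h_K)\leq C$.

Put $\delta=t^{-0.31}$, and let $\mathcal S$ be the set of splines $\phi$ with $\|\phi\|_2^2+\epsilon J(\phi)\leq\delta^2$. Sobolev's inequality on intervals of length $\epsilon^{1/(2m)}$ gives $\|\phi\|_\infty\leq C\delta\epsilon^{-1/(4m)}\leq Ct^{-0.21}$ on $\mathcal S$. The set $\mathcal S$ lies in a ball of radius $C\delta\epsilon^{-1/2}$ in $W^m$. By S3 and $m\geq2$, it has a $t^{-0.63}$-net $\mathcal N_1$ and a $t^{-0.51}$-net $\mathcal N_2$ with
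$$\log|\mathcal N_1|\leq Ct^{0.32/m+1/(2m+1)}\leq Ct^{0.36},\qquad\log|\mathcal N_2|\leq Ct^{0.2/m+1/(2m+1)}\leq Ct^{0.3}.$$
Every event used in Steps 1 and 2 fails with probability $O(\exp(-ct^{0.3}))$. Since $t\geq n^\eta/2$, they hold at all $k$ levels with probability tending to one.

\emph{Step 1: a rough bound.} For $\phi\in\mathcal S$, put $D(\phi)=\mathbb L(h_K+\phi)-\mathbb L(h_K)$. By \eqref{tail},
$$
ED(\phi)=\int\!\!\int_0^{\phi(x)}\{1-P(R_1>h_K(x)+z|X_1=x)/\alpha\}\,dz\,d\mu(x)\geq c\|\phi\|_2^2-Ct^{-2/5}\delta.
$$
The $i$th summand of $tD(\phi)$ is at most $|\phi(X_i)|(\alpha+1\{R_i>c\})$ in absolute value. The total variance is thus at most $Ct\delta^2=Ct^{0.38}$. Bernstein's inequality gives $|D(\phi)-ED(\phi)|\leq t^{-0.625}$, except with probability $2\exp(-ct^{0.37})$. A union bound covers $\mathcal N_1$.

On the event $\#\{i:R_i>c\}\leq Ct$, both $D$ and $ED$ are $C$-Lipschitz on $\mathcal S$ in the supremum norm. Hence $\sup_{\mathcal S}|D-ED|=o(\delta^2)$. Furthermore,
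$$\epsilon\{J(h_K+\phi)-J(h_K)\}\geq\epsilon J(\phi)/2-2\epsilon J(h_K)=\epsilon J(\phi)/2-o(\delta^2).$$
On the boundary of $\mathcal S$, the penalized criterion at $h_K+\phi$ therefore exceeds its value at $h_K$. By convexity, $\hat v-h_K\in\mathcal S$.

\emph{Step 2: the intercept equation.} Put $N(v)=\#\{i:R_i>v(X_i)\}$. Consider the functions $v=h_K+\phi\pm2t^{-0.51}$ with $\phi\in\mathcal N_2$. They satisfy $\|v-h\|_2\leq C\delta$. By \eqref{tail}, $N(v)-N(h)$ has variance at most $Ct\delta=Ct^{0.69}$ and mean
$$t\int\{(v/h)^{-1/\gamma}-1\}d\mu+o(tk^{-1/2})=-\frac t\gamma\int\log(v/h)\,d\mu+O(t\delta^2)+o(tk^{-1/2}).$$
By Bernstein's inequality, it is within $t^{0.498}$ of its mean, except with probability $2\exp(-ct^{0.306})$. Similarly, the sample mean of $\log(v/h)(X_i)$ is within $t^{-0.502}$ of its expectation, except with probability $2\exp(-ct^{0.498})$. A union bound covers $\mathcal N_2$.

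By Step 1, some pair of these functions with a common $\phi$ satisfies $v^-<\hat v<v^+$. Then \eqref{count} gives $N(v^+)\leq t\leq N(v^-)$. We conclude that
\begin{equation}\label{lin}
\frac1n\sum_{i=1}^n\log\frac{\hat q_t(X_i)}{q_th(X_i)}=\gamma\Big\{\frac{N(h)}t-1\Big\}+O(t^{-0.502})+o(k^{-1/2}).
\end{equation}

\emph{Step 3: summation over the levels.} Put $U_i=nH(X_i)Y_i^{-1/\gamma}$, with $U_i=\infty$ if $Y_i\leq0$. At level $t$, $N(h)=\#\{i:U_i<t\}$. By A2 and A3,
\begin{equation}\label{unif}
nP(U_i<t)=t\{1+o(k^{-1/2})\}\quad\text{uniformly for }0<t\leq2k.
\end{equation}
The average of $t_j^{-0.502}$ is $O(k^{-0.502})$, so \eqref{lin} yields
$$
\frac{\hat\gamma^C}\gamma=\frac1{k-1}\sum_{j<k}\log\frac{t_k}{t_j}+\frac1k\sum_{i=1}^n\psi_n(U_i/k)+o_P(k^{-1/2}),
$$
where
$$\psi_n(z)=\frac k{k-1}\sum_{j<k}\frac{1\{kz<t_j\}}{t_j}-\frac k{t_k}1\{kz<t_k\}.$$
The first term is $1+O(n^\eta\log k/k)=1+o(k^{-1/2})$.

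We have $|\psi_n(z)|\leq C(1+|\log z|)1\{z<2\}$. Also, $\psi_n(z)\to-(1+\log z)1\{z<1\}$ locally uniformly away from $0$ and $1$. Hence \eqref{unif} gives $nE\psi_n(U_1/k)=o(\sqrt k)$ and
$$\frac nkE\psi_n(U_1/k)^2\to\int_0^1(1+\log z)^2dz=1,\qquad\frac nkE|\psi_n(U_1/k)|^3=O(1).$$
Lyapunov's theorem completes the proof.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ahmad, A.A., Deme, E.H., Diop, A. and Girard, S. (2019). Estimation of the tail-index in a conditional location-scale family of heavy-tailed distributions. {\it Depend. Model.} 7, 394--417.
\item Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. arXiv:2106.05515.
\item Birman, M.\v S. and Solomjak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. {\it Math. USSR-Sb.} 2, 295--317.
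\item Bobbia, B., Dombry, C. and Varron, D. (2020). Extreme quantile regression in a proportional tail framework. arXiv:2002.01740.
\item Chernozhukov, V. (2005). Extremal quantile regression. {\it Ann. Statist.} 33, 806--839.
\item Chernozhukov, V., Fern\'andez-Val, I. and Kaji, T. (2017). Extremal quantile regression: an overview. arXiv:1612.06850.
\item Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. {\it SIAM J. Numer. Anal.} 14, 616--619.
\item Einmahl, J.H.J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. {\it J. R. Stat. Soc. B} 78, 31--51.
\item Gibbs, I., Cherian, J.J. and Cand\`es, E.J. (2025). Correcting the coverage bias of quantile regression. arXiv:2511.00820.
\item Girard, S., Stupfler, G. and Usseglio-Carleve, A. (2021). Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. {\it Ann. Statist.} 49, 3358--3382.
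\item Gutenbrunner, C. and Jure\v ckov\'a, J. (1992). Regression rank scores and regression quantiles. {\it Ann. Statist.} 20, 305--330.
\item Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. {\it Ann. Statist.} 3, 1163--1174.
\item Jure\v ckov\'a, J., Picek, J. and Schindler, M. (2020). Empirical regression quantile processes. {\it Appl. Math.} 65, 257--269.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. {\it Econometrica} 46, 33--50.
\item Last, G. and Penrose, M. (2017). {\it Lectures on the Poisson Process}. Cambridge University Press.
\item Leizarowitz, A. and Mizel, V.J. (1989). One dimensional infinite-horizon variational problems arising in continuum mechanics. {\it Arch. Ration. Mech. Anal.} 106, 161--194.
\item Mammen, E. and van de Geer, S. (1997). Penalized quasi-likelihood estimation in partial linear models. {\it Ann. Statist.} 25, 1014--1035.
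\item Neyman, J. and Scott, E.L. (1948). Consistent estimates based on partially consistent observations. {\it Econometrica} 16, 1--32.
\item Northrop, P.J. and Jonathan, P. (2011). Threshold modelling of spatially dependent non-stationary extremes with application to hurricane-induced wave heights. {\it Environmetrics} 22, 799--809.
\item Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. {\it Ann. Statist.} 40, 1714--1736.
\item R\'enyi, A. (1953). On the theory of order statistics. {\it Acta Math. Acad. Sci. Hungar.} 4, 191--231.
\item Schumaker, L.L. (2007). {\it Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press.
\item Stein, E.M. and Wainger, S. (2001). Oscillatory integrals related to Carleson's theorem. {\it Math. Res. Lett.} 8, 789--800.
\item Tang, Y., Wang, H.J. and Li, D. (2024). High-dimensional extreme quantile regression. arXiv:2411.13822.
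\item Wang, H.J. and Li, D. (2013). Estimation of extreme conditional quantiles through power transformation. {\it J. Amer. Statist. Assoc.} 108, 1062--1074.
\item Wang, H.J., Li, D. and He, X. (2012). Estimation of high conditional quantiles for heavy-tailed distributions. {\it J. Amer. Statist. Assoc.} 107, 1453--1464.
\item Yoshida, T. (2019). Nonparametric smoothing for extremal quantile regression with heavy tailed distributions. arXiv:1903.03242.
\item Youngman, B.D. (2019). Generalized additive models for exceedances of high thresholds with an application to return level estimation for U.S. wind gusts. {\it J. Amer. Statist. Assoc.} 114, 1865--1879.
\item Zuyev, S. (1999). Stopping sets: gamma-type results and hitting properties. {\it Adv. Appl. Probab.} 31, 355--366.
\end{list}}

\end{document}
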